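# Twisted Neural Collapse beyond the Critical Step Size under the MSE Loss

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries and Main Results

Consider $K\ge2$ classes with $n$ samples each, and let $N:=nK$ and $d\ge K$. Let $H=[H_1,\dots,H_n]\in\mathbb R^{d\times N}$ be the features, $\bar H:=\frac1n\sum_iH_i$ the class means, $W\in\mathbb R^{d\times K}$ the classifier, and $Y=\mathbf 1_n^T\otimes I_K$ the labels. We study the regularized unconstrained features model [1, 3]

$$\min_{W,H}\ F(W,H)=\frac1{2N}\|W^TH-Y\|_F^2+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2\tag{1}$$

with $\lambda_W,\lambda_H>0$, trained by gradient descent:

$$x^{t+1}=G(x^t):=x^t-\alpha\nabla F(x^t).\tag{2}$$

We use the normalized step size $\eta:=\alpha/(K\sqrt n)$ and the constants

$$\lambda_1:=K\sqrt n\lambda_W,\quad\lambda_2:=K\sqrt n\lambda_H,\quad c:=1-\sqrt{\lambda_1\lambda_2},\quad\tau:=\sqrt{\lambda_W/\lambda_H},\quad L:=\tau+\tau^{-1}.$$

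We assume $c>0$, since otherwise the only optimal solution is zero. Every point of the optimal set $\mathcal X$ then exhibits neural collapse [2] in the following form.

(NC1). (Variability collapse) $H_i=\bar H$ for all $i$.

(NC2). (Regular frames) $W^TW$ and $\bar H^T\bar H$ are positive multiples of $I_K$.

(NC3). (Self-duality) $\bar H$ is a positive multiple of $W$.

The error bound proved in [1] gives local linear convergence to $\mathcal X$, provided that every step decreases $F$ sufficiently. However, the optimal solutions are orthogonal images of one another, so they all become unstable at the same step size. There is no flatter optimal solution for the iterates to move to. This raises a question: *beyond that step size, what do the iterates converge to, and which of (NC1)–(NC3) survive?*

**Definition 1.** *Let $\mathcal T$ be a compact set with $G(\mathcal T)=\mathcal T$ and $G^2=\mathrm{id}$ on $\mathcal T$. We call $\mathcal T$* linearly attracting *if $\{x^{2t}\}$ converges R-linearly to a point of $\mathcal T$ for all $x^0$ near $\mathcal T$. We call it* avoided *if there is $\delta>0$ such that $\limsup_t\operatorname{dist}(x^t,\mathcal T)\ge\delta$ for almost every $x^0$ in the whole space. The step size is* regular *if $1/\alpha$ is not an eigenvalue of $\nabla^2F(0)$, which excludes finitely many values.*

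The critical step size is $\eta_c:=2/L$. Our results for $\eta>\eta_c$ are as follows.

- **An exact solution** (Proposition 2). If $\lambda_W\ne\lambda_H$, then on an explicit interval of step sizes there is a closed-form family $\mathcal T$ of period-two orbits, which we call *twisted collapse*. On $\mathcal T$, (NC1) holds, (NC3) fails, and (NC2) holds if and only if $K$ is even.
- **Its stability region** (Theorem 1). Explicit inequalities decide whether $\mathcal T$ is linearly attracting or avoided, apart from equality cases and non-regular steps. For example, if $K$ is even and $\lambda_H=16\lambda_W$, every $\eta\in(\eta_c,1.7\eta_c)$ is in the attracting region once the penalties are small enough (Corollary 1).
- **The outcome just beyond the threshold** (Theorem 2). For $\eta$ slightly above $\eta_c$ and $\lambda_W\ne\lambda_H$, almost every initialization near $\mathcal X$ converges linearly to a twisted orbit. If $\lambda_W=\lambda_H$, almost every trajectory is infinitely often outside a fixed neighborhood of $\mathcal X$, however small $\eta-\eta_c$ is.
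- **The bias reverses the parity** (Theorem 3). With an exactly minimized bias, in the simplex regime of [1] and for $K\ge3$, the twisted orbits consist of exact simplices if and only if $K$ is odd.

The convergence statements are local, and we do not determine where the iterates go when $\mathcal T$ is avoided.

Oscillations at large step sizes were documented in [4], and period-two orbits in matrix factorization are studied in [5, 6, 7]. In [6], the target has distinct singular values, and the singular values of the iterates oscillate while the singular vectors stay fixed. Hofmann [7] determines when such a cycle loses stability to a misalignment of the frames. Liang and Montúfar [8] treat equal penalties on a subspace where the columns decouple, and our passage to Gram matrices resembles their reduction. The closest convergence theorems [9, 10] concern oscillation along one top eigendirection for steps slightly beyond the threshold; see also [11]. In Problem (1), the top Hessian eigenvalue has multiplicity $K(K-1)/2$. Along our orbits the singular values and the loss are constant while the frames rotate, and the stability criterion is not restricted to steps near the threshold.

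We use the equivariant center manifold theorem in the following form.

**Fact 1** (cf. [12, 13, 14])**.** *Let $g_\eta$ be a smooth family of maps of a Euclidean space that fix $0$ and commute with a compact group of linear isometries. Suppose that $Dg_{\eta_c}(0)$ is symmetric, equals $-I$ on a subspace $E^c$, and has norm less than $1$ on $(E^c)^\perp$. Then, for $\eta$ near $\eta_c$, there is a locally invariant graph $\mathcal C_\eta=\{b+\psi(b,\eta)\}$ over a ball in $E^c$. The map $\psi$ is $C^4$ and equivariant, with $\psi(0,\eta)=0$ and $D_b\psi(0,\eta_c)=0$. In a small ball independent of $\eta$, the following hold.*

(A1). *Every periodic orbit in the ball lies on $\mathcal C_\eta$.*

(A2). *Every orbit that stays in the ball approaches an orbit on $\mathcal C_\eta$ exponentially fast.*

(A3). *If $0$ is asymptotically stable on $\mathcal C_{\eta_c}$, then it is asymptotically stable for $g_{\eta_c}$.*

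**Notation.** Let $k:=\lfloor K/2\rfloor$. Let $\mathcal O^{d\times K}$ be the set of matrices with orthonormal columns, and $\mathcal O^d:=\mathcal O^{d\times d}$. Write $I_d=[U_0,U_\perp]$, where $U_0$ has $K$ columns. Let $J_0:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $J:=I_k\otimes J_0$. We identify $a+ib\in\mathbb C$ with $aI_{2k}+bJ$, so that conjugation is transposition.

## 2 Twisted Collapse with Regularized MSE Loss

Choose $O_\perp$ such that $[Y^T/\sqrt n,\ O_\perp]$ is orthogonal. We pass to the variables $n^{-1/4}(W,\sqrt n\bar H,HO_\perp)$ and denote them by $x=(W,\Theta,\Xi)$. This change of variables is a multiple of an isometry, and $F=f/K$, where

$$f(x):=\frac12\|W^T\Theta-I\|_F^2+\frac12\|W^T\Xi\|_F^2+\frac{\lambda_1}2\|W\|_F^2+\frac{\lambda_2}2\left(\|\Theta\|_F^2+\|\Xi\|_F^2\right).\tag{3}$$

Iteration (2) becomes gradient descent on $f$ with step size $\eta$. With $a_j:=1-\eta\lambda_j$, it reads

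$$\begin{cases}W^+=(a_1I-\eta\Theta\Theta^T-\eta\Xi\Xi^T)W+\eta\Theta,\\ \Theta^+=(a_2I-\eta WW^T)\Theta+\eta W,\\ \Xi^+=(a_2I-\eta WW^T)\Xi.\end{cases}\tag{4}$$

Property (NC1) means $\Xi=0$. The group $\mathcal O^d\times\mathcal O^K$ acts by $(P,Q)\cdot x=(PWQ^T,P\Theta Q^T,P\Xi)$. It preserves $f$ and commutes with $G$. By [1, Corollary 1],

$$\mathcal X=\{(w_*U,h_*U,0):U\in\mathcal O^{d\times K}\},\qquad w_*:=\sqrt{c/\tau},\quad h_*:=\sqrt{c\tau}.$$

Let $x_*:=(w_*U_0,h_*U_0,0)$, and note that

$$\lambda_1+h_*^2=\tau,\qquad\lambda_2+w_*^2=\tau^{-1},\qquad w_*h_*=c.\tag{5}$$

We first reduce Definition 1 to an eigenvalue computation. Part (ii) adapts the saddle-avoidance argument of [15].

**Lemma 1.** *Let $\mathcal T$ be as in Definition 1, and suppose that it is the orbit of a point $x$ under $\mathcal O^d\times\mathcal O^K$. Call the eigenvalues of $DG^2(x)$ modulo the tangent space of $\mathcal T$ the* normal multipliers.

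*(i) If they all have modulus less than $1$, then $\mathcal T$ is linearly attracting.*

*(ii) If one has modulus greater than $1$ and the step size is regular, then $\mathcal T$ is avoided.*

*Proof.* Let $\Phi:=G^2$, and let $\Pi$ be the projection onto the normal space at $x$. Note that $D\Phi(x)$ is the identity on the tangent space.

(i) Choose $\ell$ with $\|\Pi D\Phi(x)^\ell\|\le1/4$. By symmetry, the same bound holds at every point of $\mathcal T$. Taylor's formula gives $\operatorname{dist}(\Phi^\ell(y),\mathcal T)\le\frac12\operatorname{dist}(y,\mathcal T)$ for $y$ near $\mathcal T$. Since $\|\Phi(y)-y\|=O(\operatorname{dist}(y,\mathcal T))$, the increments of $\{x^{2t}\}$ decay geometrically.

(ii) For $y$ near $x$, choose a group element $\pi(y)$ smoothly, with $\pi(x)=\mathrm{id}$, so that $\pi(y)\cdot x$ is the point of $\mathcal T$ nearest to $y$. The map $\hat\Phi(y):=\pi(\Phi(y))^{-1}\cdot\Phi(y)$ fixes $x$ and has derivative $\Pi D\Phi(x)$ there.

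Split the space as $E^u\oplus E^{cs}$ according to whether the eigenvalues have modulus greater than $1$, and use adapted norms. In a small ball $B(x,\delta)$, suppose that the difference of two points satisfies $\|\Delta^u\|\ge\|\Delta^{cs}\|$. Then the difference of their images does too, and $\|\Delta^u\|$ grows by a fixed factor greater than $1$. Hence the points whose $\hat\Phi$-orbits stay in the ball form a Lipschitz graph over a subset of $E^{cs}$, which is a null set.

If $y\in B(x,\delta)$ and its $\Phi$-orbit stays within $\delta/2$ of $\mathcal T$, then $\|\hat\Phi^t(y)-x\|=\operatorname{dist}(\Phi^t(y),\mathcal T)$ for $t\ge1$. Thus $y$ belongs to this null set. Finitely many translates of the ball cover the $\delta/2$-neighborhood of $\mathcal T$, so the points that never leave this neighborhood form a null set. Finally, $G$ is polynomial and $\det DG(0)\ne0$, so preimages of null sets under $G$ are null. □

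**Proposition 1.** *The kernel of $\nabla^2f(x_*)$ is the tangent space of $\mathcal X$. The largest eigenvalue is $L$, with eigenspace*

$$E^c=\{(-\tau U_0B,\ U_0B,\ 0):B^T=-B\}.\tag{6}$$

*All other nonzero eigenvalues lie in $(0,L_1]$, where $L_1:=\frac12\big(L+\sqrt{L^2-16c(1-c)}\big)<L$. Consequently, $\mathcal X$ is linearly attracting for $0<\eta<\eta_c$ and avoided for regular $\eta>\eta_c$.*

*Proof.* Write a perturbation of $(W,\Theta)$ as $(U_0A+U_\perp A_\perp,\ U_0B+U_\perp B_\perp)$. By (5), the Hessian acts on the skew parts of $(A,B)$, on their symmetric parts, and on $(A_\perp,B_\perp)$ through

$$\begin{bmatrix}\tau&-1\\-1&\tau^{-1}\end{bmatrix},\qquad\begin{bmatrix}\tau&2c-1\\2c-1&\tau^{-1}\end{bmatrix},\qquad(1-c)\begin{bmatrix}\tau&-1\\-1&\tau^{-1}\end{bmatrix},\tag{7}$$

respectively. The first and third matrices have kernel spanned by $(w_*,h_*)$, which gives the tangent space. Their other eigenvalues are $L$ and $(1-c)L$.

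The second matrix is positive definite with top eigenvalue $L_1$. Its characteristic polynomial at $(1-c)L$ equals $c(1-c)(4-L^2)\le0$, so $(1-c)L\le L_1$. On $\Xi$, the possible eigenvalues are $\lambda_2<\tau^{-1}\le L_1$. The last assertion follows from Lemma 1. □

The directions (6) rotate the classifier and the class means in opposite senses. We now follow this instability exactly. For $\lambda_1\ne\lambda_2$ and $0<\eta<1$, let

$$m:=\operatorname{sign}(\lambda_2-\lambda_1)\sqrt{1-\eta^2},\qquad s:=1-\frac{\eta(\lambda_1+\lambda_2)}2,\qquad z:=1-\frac{\eta(\lambda_2-\lambda_1)}{2m}.\tag{8}$$

At $\eta=\eta_c$, we have $m=(\lambda_2-\lambda_1)/(\lambda_1+\lambda_2)$ and $s=z=c$. The function $(s-z)/\eta$ has positive derivative, while $s+z$ decreases to $-\infty$ as $\eta\to1$. Hence $|z|<s$ exactly on an interval $(\eta_c,\bar\eta)$, where $\bar\eta<1$ is the zero of $s+z$. On this interval, let

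$$p:=\frac{1+m}\eta-\lambda_2,\qquad q:=\frac{1-m}\eta-\lambda_1,\qquad\omega:=\frac{\sqrt{s^2-z^2}}\eta,$$

and define $w,h\in\mathbb C$ by

$$\begin{bmatrix}w\\h\end{bmatrix}:=\frac{\sqrt{s+z}\,e_++i\sqrt{s-z}\,e_-}{\sqrt\eta},\qquad e_+:=\frac1{\sqrt2}\begin{bmatrix}\sqrt{1+m}\\\sqrt{1-m}\end{bmatrix},\quad e_-:=\frac1{\sqrt2}\begin{bmatrix}-\sqrt{1-m}\\\sqrt{1+m}\end{bmatrix}.\tag{9}$$

Let $\mathcal T$ be the orbit under $\mathcal O^d\times\mathcal O^K$ of

$$x_+:=\begin{cases}(U_0w,\ U_0h,\ 0),&K\text{ even},\\ \big(U_0\operatorname{diag}(w,w_*),\ U_0\operatorname{diag}(h,h_*),\ 0\big),&K\text{ odd}.\end{cases}$$

**Proposition 2.** *Suppose that $\lambda_W\ne\lambda_H$ and $\eta\in(\eta_c,\bar\eta)$. Then $G(\mathcal T)=\mathcal T$, every point of $\mathcal T$ has period two, and $f$ is constant on $\mathcal T$. On $\mathcal T$, (NC1) holds and (NC3) fails. Moreover:*

*(i) If $K$ is even, then (NC2) holds. For some $Q\in\mathcal O^K$,*

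$$W^TW=pI,\qquad\Theta^T\Theta=qI,\qquad W^T\Theta=zI+\omega QJQ^T.$$

*In particular, every classifier vector makes the same angle $\arg(z+i\omega)$ with its class mean.*

*(ii) If $K$ is odd, then (NC2) fails. The matrix $W^TW$ has the eigenvalue $p$ with multiplicity $K-1$ and the simple eigenvalue $w_*^2\ne p$.*

*Proof.* From (8) and (9), we compute

$$|w|^2=\frac{s+mz}\eta=p,\qquad|h|^2=\frac{s-mz}\eta=q,\qquad\bar wh=z+i\omega.\tag{10}$$

On pairs of complex numbers, (4) acts by

$$\begin{bmatrix}w\\h\end{bmatrix}\mapsto M\begin{bmatrix}w\\h\end{bmatrix},\qquad M:=\begin{bmatrix}a_1-\eta|h|^2&\eta\\\eta&a_2-\eta|w|^2\end{bmatrix}.\tag{11}$$

At the point (9), this gives $M=\begin{bmatrix}m&\eta\\\eta&-m\end{bmatrix}$, and $Me_\pm=\pm e_\pm$. Therefore (11) exchanges $(w,h)$ and $(\bar w,\bar h)$. It also fixes $(w_*,h_*)$. Complex conjugation is induced by the group element with $Q=\operatorname{diag}(1,-1,1,\dots)$ and $P=\operatorname{diag}(Q,I)$, so $G(x_+)\in\mathcal T$.

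The Gram matrices follow from (10). Property (NC3) fails because $\omega>0$ makes $W^T\Theta$ nonsymmetric. Finally, $(1+m)/\eta$ is strictly monotone in $\eta$ and equals $\tau^{-1}$ at $\eta_c$. This, together with (5), gives $p\ne w_*^2$. □

To describe the stability region, let $\gamma_1:=4m^2\eta^2\omega^2$, $\gamma_2:=4\eta^2z(1-z)$, and

$$R:=\begin{bmatrix}m&\eta(1-c)&0&-\eta w_*h\\\eta(1-c)&-m&-\eta h_*w&0\\0&-\eta h_*\bar w&1-\eta\tau&\eta(1-\bar wh)\\-\eta w_*\bar h&0&\eta(1-w\bar h)&1-\eta/\tau\end{bmatrix}\in\mathbb C^{4\times4}.$$

We write $\bar R$ for the entrywise conjugate of $R$.

**Theorem 1.** *Suppose that $\lambda_W\ne\lambda_H$ and $\eta\in(\eta_c,\bar\eta)$. Consider the inequalities*

$$z^2+\omega^2<z,\qquad(\gamma_2-\gamma_1)(2-\gamma_2+\gamma_1)>2\gamma_1,\tag{12}$$

*and, only if $K$ is odd, the additional inequalities*

$$\eta L_1<2,\qquad|\det R|<1,\qquad|\operatorname{tr}(\bar RR)-2|<1+|\det R|^2.\tag{13}$$

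*If they all hold, then $\mathcal T$ is linearly attracting. If one is strictly reversed and the step size is regular, then $\mathcal T$ is avoided.*

*Proof.* We split the perturbations at $x_+$ into invariant subspaces and apply Lemma 1. On each subspace, the second step is obtained from the first by conjugating $w$ and $h$.

First let $K$ be even. Linearizing (4) along $(U_0A,U_0B,0)$ yields

$$A^+=mA+\eta B-\eta(B\bar h+hB^T)w,\qquad B^+=\eta A-mB-\eta(A\bar w+wA^T)h.\tag{14}$$

Every matrix is uniquely the sum of one that commutes with $J$ and one that anticommutes with $J$. An anticommuting matrix $B$ satisfies $B\zeta=\bar\zeta B$ for $\zeta\in\mathbb C$. Its symmetric and skew parts also anticommute with $J$, and each of these two classes is closed under left multiplication by $\mathbb C$.

**Case 1: $A,B$ are skew and anticommute with $J$.** For $\Omega$ in this class, infinitesimal left and right rotations give the tangent vectors $(\bar w\Omega,\bar h\Omega)$ and $(w\Omega,h\Omega)$. Since $\omega\ne0$, the vectors $(w,h)$ and $(\bar w,\bar h)$ span $\mathbb C^2$. Hence the whole subspace is tangent to $\mathcal T$.

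**Case 2: $A,B$ are symmetric and anticommute with $J$.** This subspace is nonzero, and (14) acts on it through

$$\begin{bmatrix}m&\eta(1-2\bar wh)\\\eta(1-2w\bar h)&-m\end{bmatrix}.$$

This matrix is Hermitian and traceless, so it is a multiple of a unitary matrix. All two-step multipliers therefore have modulus

$$m^2+\eta^2|1-2\bar wh|^2=1-4\eta^2(z-z^2-\omega^2).$$

This gives the first inequality in (12), which also implies $0<z<1$.

**Case 3: $A,B$ commute with $J$.** Let $\{S_\ell\}$ be a real basis of the symmetric matrices commuting with $J$. The subspace is the direct sum of the spaces $\{(\zeta_1S_\ell,\zeta_2S_\ell):\zeta_1,\zeta_2\in\mathbb C\}$. On each of them, (14) is the linearization of (11).

The common phase rotation of $(w,h)$ is tangent to $\mathcal T$, because $JS_\ell$ is skew. Since $\omega\ne0$, local coordinates modulo this phase are given by the real Gram matrix

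$$\Sigma:=\begin{bmatrix}|w|^2&\operatorname{Re}\bar wh\\\operatorname{Re}\bar wh&|h|^2\end{bmatrix},\qquad\Sigma^+=M\Sigma M.$$

In the basis $(e_+,e_-)$, the cycle is the fixed point $\Sigma=\operatorname{diag}(s+z,s-z)/\eta$, with $M=\operatorname{diag}(1,-1)$. Perturb $\Sigma$ by $\begin{bmatrix}u&r\\r&v\end{bmatrix}$ in this basis. Then $|w|^2+|h|^2$ changes by $\sigma:=u+v$, and $|w|^2-|h|^2$ changes by $\xi:=m(u-v)-2\eta r$. Thus $M$ changes by

$$-\frac\eta2\begin{bmatrix}\sigma-m\xi&\eta\xi\\\eta\xi&\sigma+m\xi\end{bmatrix}.$$

To first order, we obtain

$$u^+=u-(s+z)(\sigma-m\xi),\qquad v^+=v+(s-z)(\sigma+m\xi),\qquad r^+=-r-\eta z\xi.$$

In the coordinates $(\sigma,u-v,\xi)$, the matrix of this map and its characteristic polynomial are

$$\begin{bmatrix}1-2z&0&2sm\\-2s&1&2zm\\-2sm&2m&2z-1\end{bmatrix},\qquad\chi(\mu)=\mu^3-\mu^2+(\gamma_1+\gamma_2-1)\mu+1+\gamma_1-\gamma_2.$$

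By the Schur–Cohn criterion [16], a real cubic $\chi=\mu^3+b_2\mu^2+b_1\mu+b_0$ has all its roots in the open unit disc if and only if

$$\chi(1)>0,\qquad\chi(-1)<0,\qquad1-b_0^2>|b_1-b_0b_2|.$$

By continuity, the weak inequalities hold if all roots lie in the closed disc. Here $\chi(1)=2\gamma_1>0$, and $\chi(-1)=-2\gamma_2<0$ when $0<z<1$. The third condition is the second inequality in (12).

**Case 4: perturbations $(U_\perp A,U_\perp B,0)$.** Here

$$A^+=a_1A+\eta B(1-w\bar h),\qquad B^+=a_2B+\eta A(1-\bar wh).$$

Using $a_1=m+\eta q$, $a_2=-m+\eta p$, and (10), the determinant of this complex $2\times2$ system is

$$a_1a_2-\eta^2(1-2z+pq)=-1+m\eta(p-q)+2\eta^2z=2z-1.$$

The direction $(w,h)$ is tangent to $\mathcal T$. The remaining two-step multiplier is therefore $(2z-1)^2$, which is less than $1$ when $0<z<1$.

**Case 5: perturbations of $\Xi$.** Both steps multiply by $a_2I-\eta WW^T$. Its possible eigenvalues are $-m$ and $a_2$, and $-1<-m<a_2<1$.

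This proves the theorem for even $K$. For odd $K$, the same five cases occur, together with the following subspaces.

The last diagonal entries of $(A,B)$ evolve by $I$ minus $\eta$ times the second matrix in (7). This gives the condition $\eta L_1<2$. The last columns in Case 4 and the $K$-th row of $\Xi$ contribute tangent directions and the one-step multipliers $1-\eta(1-c)L$ and $1-\eta/\tau$. By the proof of Proposition 1, these lie in $(-1,1)$ when $\eta L_1<2$.

It remains to consider

$$A=\begin{bmatrix}0&y_1\\y_3^T&0\end{bmatrix},\qquad B=\begin{bmatrix}0&y_2\\y_4^T&0\end{bmatrix},\qquad y_j\in\mathbb R^{2k}\cong\mathbb C^k.$$

The corresponding off-diagonal blocks of $\Theta\Theta^T$ and $WW^T$ change by $h_*y_2+hy_4$ and $w_*y_1+wy_3$. Substituting these into (4) gives $y^+=Ry$, so two steps act by $\bar RR$. Left and right rotations give the tangent directions $(w_*,h_*,-\bar w,-\bar h)$ and $(w,h,-w_*,-h_*)$. They are independent over $\mathbb C$ because $\omega\ne0$. The other two multipliers are thus the roots of the real polynomial

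$$\mu^2-\big(\operatorname{tr}(\bar RR)-2\big)\mu+|\det R|^2.$$

They lie in the open unit disc exactly under the last two inequalities in (13), and a strict reversal puts a root outside the closed disc. □

The twist need not be small. For $\lambda_1=0.1$, $\lambda_2=0.7$, and $\eta=0.8$, we have $\eta_c\approx0.66$, $z=0.6$, and $\omega=0.4$, and (12) holds. For every even $K$, nearby iterates thus approach two exact orthogonal frames that are $\arctan(2/3)\approx33.7^\circ$ apart. For small penalties, the criterion takes a simple form.

**Corollary 1.** *Fix the ratio $\lambda_W/\lambda_H\in[1/27,27]\setminus\{1\}$ and the step size $\eta\in(\eta_c,1)$, and let $\eta_c':=2/(\tau^{1/2}+\tau^{-1/2})$. The following hold for all sufficiently small penalties.*

*(i) If $K$ is even, then $\mathcal T$ is linearly attracting when $\eta<\eta_c'$ and avoided when $\eta>\eta_c'$.*

*(ii) If $K$ is odd, then $\mathcal T$ is avoided.*

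*Proof.* As the penalties vanish, $s,z\to1$ and $\|\nabla^2f(0)\|\to1$. Hence eventually $\eta<\bar\eta$ and $\eta$ is regular. Moreover, $L_1\to L$, which proves (ii).

For (i), let $\epsilon:=1-z$, $m_c:=\tanh|\log\tau|=|\lambda_2-\lambda_1|/(\lambda_1+\lambda_2)$, and $u:=1-|m|/m_c$. By (8), $s-z=\epsilon u$, so $\eta^2\omega^2=2\epsilon u+o(\epsilon)$. The margins in the two inequalities (12) are therefore

$$\frac\epsilon{\eta^2}(\eta^2-2u)+o(\epsilon)\qquad\text{and}\qquad8\epsilon(\eta^2-4m^2u)+o(\epsilon).$$

Since $m_c\le13/14$, minimizing over $|m|$ gives

$$\eta^2-4m^2u=1-5m^2+\frac{4|m|^3}{m_c}\ge1-\frac{125}{108}m_c^2>0.$$

Next, write $\eta=1/\cosh\varphi$ and $|m|=\tanh\varphi$. Then $\eta^2-2u=2|m|/m_c-1-m^2$ has the sign of $\tanh2\varphi-m_c$, which is the sign of $\eta_c'-\eta$. □

We next show that, just beyond the threshold, $\mathcal T$ captures almost all trajectories that start near $\mathcal X$. We first remove the left rotations. Every point near $x_*$ is uniquely $e^\Omega(x_*+\nu)$ with $\Omega$ and $\nu$ small, where $\nu$ is normal to $\mathcal X$ at $x_*$ and $\Omega$ is skew with $U_\perp^T\Omega U_\perp=0$. Let $g_\eta(\nu)$ be the $\nu$-coordinate of $G(x_*+\nu)$. Near $\mathcal X$, the orbits of $G$ agree with those of $g_\eta$ up to time-dependent elements of $\mathcal O^d$, and $\|\nu\|$ is the distance to $\mathcal X$.

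The group $\Gamma:=\mathcal O^K\times\mathcal O^{d-K}\times\{\pm1\}$ acts by

$$(Q,Q',\pm)\cdot x=(PWQ^T,\ P\Theta Q^T,\ \pm P\Xi),\qquad P=\operatorname{diag}(Q,Q').$$

It fixes $x_*$, preserves the above decomposition, and commutes with $g_\eta$. It acts on (6) by $B\mapsto QBQ^T$. By Proposition 1, Fact 1 applies.

**Lemma 2.** *Consider (4) with $K=d=2$ and without $\Xi$. There exist $\delta_0,\varepsilon_0>0$ such that the following hold for $\eta\in(\eta_c,\eta_c+\varepsilon_0)$.*

*(i) If $\lambda_1\ne\lambda_2$, every orbit that stays within $\delta_0$ of $\mathcal X$ approaches $\mathcal X$ or $\mathcal T$ exponentially fast. Moreover, $\mathcal X$ is asymptotically stable at $\eta=\eta_c$.*

*(ii) If $\lambda_1=\lambda_2$, every orbit that stays within $\delta_0$ of $\mathcal X$ approaches $\mathcal X$.*

*Proof.* Write $B=bJ_0$. A reflection in $\Gamma$ sends $b$ to $-b$. Hence the map on $\mathcal C_\eta$ has the form $b\mapsto-b\,v(b,\eta)$, where $v$ is $C^3$ and even in $b$. By Proposition 1, $v(0,\eta)=\eta L-1$. Thus, for some constant $\kappa$,

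$$v(b,\eta)=1+L(\eta-\eta_c)-\kappa b^2+o\big(b^2+|\eta-\eta_c|\big).\tag{15}$$

On $\mathcal C_\eta$, the $\mathcal O^d$-invariant function $\frac12\langle W^T\Theta,J_0\rangle$ equals $(w_*+\tau h_*+o(1))\,b$.

(i) As $\eta\downarrow\eta_c$, the point (9) tends to $(w_*,h_*)$. By (A1), its cycle lies on $\mathcal C_\eta$. The reflection exchanges its two points, so they have coordinates $\pm b_\eta$ with $b_\eta>0$ and $v(b_\eta,\eta)=1$. Since $\omega^2$ has a simple zero at $\eta_c$, the ratio $b_\eta^2/(\eta-\eta_c)$ has a finite positive limit. Substituting this into (15) yields $\kappa>0$.

It follows that $\partial_bv<0$ for small $b>0$ and all $\eta$ near $\eta_c$, while $b\mapsto b\,v(b,\eta)$ is increasing. At $\eta_c$, therefore, $|b|$ decreases to zero along every small orbit. For $\eta>\eta_c$, every small nonzero $|b|$ converges monotonically to $b_\eta$. The convergence is exponential because $1+b_\eta\partial_bv(b_\eta,\eta)\in(0,1)$. Now apply (A2) and (A3).

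(ii) Here $\eta_c=1$. At this step size, (11) exchanges $\sqrt c\,(e^{-i\varphi},e^{i\varphi})$ with its conjugate for every $\varphi$. By (A1), $v(b,1)=1$ for all small $b$. Since $\partial_\eta v(0,1)=2$, we obtain $v(b,\eta)\ge\eta>1$ for small $b$ and $\eta$ slightly above $1$. Thus zero is the only orbit on $\mathcal C_\eta$ that stays small, and (A2) applies. □

**Theorem 2.** *There exist $\delta,\varepsilon>0$ such that the following hold for every $\eta\in(\eta_c,\eta_c+\varepsilon)$.*

*(i) If $\lambda_W\ne\lambda_H$, then for almost every $x^0$ with $\operatorname{dist}(x^0,\mathcal X)<\delta$, the sequence $\{x^{2t}\}$ converges R-linearly to a point of $\mathcal T$.*

*(ii) If $\lambda_W=\lambda_H$, then $\limsup_t\operatorname{dist}(x^t,\mathcal X)\ge\delta$ for almost every $x^0$.*

*Proof.* Take $\varepsilon$ so small that all these step sizes are regular. We first show that the dynamics on $\mathcal C_\eta$ decouples.

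Consider the point of $\mathcal C_\eta$ above a skew matrix $B$. After applying an element of $\Gamma$, we may assume that $B=\operatorname{diag}(b_1J_0,\dots,b_kJ_0)$, followed by a zero if $K$ is odd. This $B$ is fixed by the subgroup $SO(2)^k\times\mathcal O^{d-K}\times\{\pm1\}$. By equivariance, so is the point above it. Hence $\Xi=0$, the last $d-K$ rows of $W$ and $\Theta$ vanish, and their upper $K\times K$ parts commute with $SO(2)^k$. These parts are therefore block diagonal.

The map (4) acts on the blocks independently. Each $2\times2$ block follows the system of Lemma 2. The $1\times1$ block, if present, follows a contraction near $(w_*,h_*)$, because $\eta L_1<2$ for small $\varepsilon$. The nearest point of $\mathcal X$ is determined by the polar factor of $w_*W+h_*\Theta$, which is also block diagonal. Thus the squared distance to $\mathcal X$ is the sum of the squared distances of the blocks to their own optimal sets.

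(i) For $0\le j\le k$, let $\mathcal T_j$ be the group orbit of the block diagonal point with $j$ blocks of size two given by (9) and all other blocks given by $(w_*,h_*)$. Then $\mathcal T_0=\mathcal X$ and $\mathcal T_k=\mathcal T$. By the decoupling, Lemma 2, and (A2), there is $\delta_1>0$, independent of $\eta$, such that every orbit staying within $\delta_1$ of $\mathcal X$ approaches some $\mathcal T_j$ exponentially fast.

By the decoupling, Lemma 2, and (A3), $\mathcal X$ is asymptotically stable at $\eta_c$. Hence there are $\delta>0$ and $T\ge1$ such that, at $\eta_c$, orbits starting within $\delta$ of $\mathcal X$ stay within $\delta_1/2$ and are within $\delta/2$ at time $T$. For $\eta$ close to $\eta_c$, by continuity, they stay within $\delta_1$ until time $T$ and are then within $\delta$. By induction, they stay within $\delta_1$ forever.

If $j<k$, an untwisted $2\times2$ block gives $\mathcal T_j$ the normal multiplier $(1-\eta L)^2>1$. By Lemma 1, $\mathcal T_j$ is avoided. Almost every orbit under consideration therefore approaches $\mathcal T$ exponentially fast. This, together with $\|x^{t+2}-x^t\|=O(\operatorname{dist}(x^t,\mathcal T))$, gives R-linear convergence.

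(ii) By the decoupling, Lemma 2(ii), and (A2), there is $\delta>0$, independent of $\eta$, such that every orbit that eventually stays within $\delta$ of $\mathcal X$ approaches $\mathcal X$. By Proposition 1, such orbits start in a null set. □

By (9), $\mathcal T$ lies within $O(\sqrt{\eta-\eta_c})$ of $\mathcal X$. Theorem 2 thus shows that neural collapse degrades continuously at the threshold for unequal penalties, and abruptly for equal ones.

## 3 Twisted Collapse with a Bias Term

As in [1, Section 3], we minimize over the bias exactly. We consider gradient descent on

$$F_b(W,H):=\min_{b\in\mathbb R^K}\left\{\frac1{2N}\|W^TH+b\mathbf 1_N^T-Y\|_F^2+\frac{\lambda_b}2\|b\|^2\right\}+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2,\tag{16}$$

where $\lambda_b>0$. Regularity of the step size now refers to $F_b$. In (NC2), we replace $I_K$ by $I_K-\frac1K\mathbf 1_K\mathbf 1_K^T$, so that the frames are regular simplices.

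Let $\beta:=\lambda_b/(1+\lambda_b)$ and $e:=\mathbf 1_K/\sqrt K$, and choose $V$ with $[V,e]\in\mathcal O^K$. In the variables of Section 2, minimizing over $b$ gives

$$KF_b=f-\frac{1-\beta}2\|(W^T\Theta-I)e\|^2.$$

Writing $W[V,e]=[W_1,u]$ and $\Theta[V,e]=[\Theta_1,\theta]$, we obtain

$$\begin{aligned}KF_b={}&f_{K-1}(W_1,\Theta_1,\Xi)+\frac12\|\Theta_1^Tu\|^2+\frac12\|\Xi^Tu\|^2+\frac\beta2\|W_1^T\theta\|^2\\&+\frac\beta2(u^T\theta-1)^2+\frac{\lambda_1}2\|u\|^2+\frac{\lambda_2}2\|\theta\|^2,\end{aligned}\tag{17}$$

where $f_{K-1}$ is (3) with $K-1$ columns in $W$ and $\Theta$. Let $\mathcal X_b$ and $\mathcal T_b$ be the sets $\mathcal X$ and $\mathcal T$ of $f_{K-1}$, embedded by $u=\theta=0$. By [1, Proposition 2(ii)], $\mathcal X_b$ is the optimal set when $\beta^2<\lambda_1\lambda_2<1$.

**Theorem 3.** *Suppose that $K\ge3$ and $\beta^2<\lambda_1\lambda_2<1$, and consider gradient descent on (16).*

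*(i) The set $\mathcal X_b$ is linearly attracting for $0<\eta<\eta_c$ and avoided for regular $\eta>\eta_c$. Theorem 2 holds with $\mathcal X_b$ and $\mathcal T_b$ in place of $\mathcal X$ and $\mathcal T$.*

*(ii) Let $\lambda_W\ne\lambda_H$ and $\eta\in(\eta_c,\bar\eta)$. Then $\mathcal T_b$ consists of period-two orbits on which (NC1) holds, (NC3) fails, and (NC2) holds if and only if $K$ is odd.*

*(iii) If, in addition, $K$ is odd, then $\mathcal T_b$ is linearly attracting under (12). It is avoided if an inequality in (12) is strictly reversed and the step size is regular.*

*Proof.* The function (17) is even in $(u,\theta)$. Hence the subspace $u=\theta=0$ is invariant and carries the dynamics of $f_{K-1}$. On it, $W^TW=VW_1^TW_1V^T$, and similarly for $\Theta$. Proposition 2 then gives (ii).

On this subspace, the Jacobian of the iteration is block diagonal. Its new block is $I-\eta D$, where

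$$D:=\begin{bmatrix}\lambda_1I+\Theta_1\Theta_1^T&-\beta I\\-\beta I&\lambda_2I+\beta W_1W_1^T\end{bmatrix}.$$

Let $(\hat p,\hat q):=(w_*^2,h_*^2)$ on $\mathcal X_b$, and let $(\hat p,\hat q):=(p,q)$ on $\mathcal T_b$ for odd $K$. In both cases,

$$0\prec\begin{bmatrix}\lambda_1&-\beta\\-\beta&\lambda_2\end{bmatrix}\otimes I\preceq D\preceq\begin{bmatrix}\lambda_1+\hat q&-\beta\\-\beta&\lambda_2+\hat p\end{bmatrix}\otimes I.$$

Since $(\lambda_1+\hat q)(\lambda_2+\hat p)=1>\beta^2$, the last $2\times2$ matrix is positive definite. Its top eigenvalue is therefore less than its trace, which is $L$ on $\mathcal X_b$ and $2/\eta$ on $\mathcal T_b$.

On $\mathcal T_b$ with $K$ odd, this gives $\|I-\eta D\|<1$ at both points of each cycle. The multipliers computed in the proof of Theorem 1 then yield (iii).

On $\mathcal X_b$, the new Hessian eigenvalues lie in $(0,L)$, so the threshold and the space $E^c$ are those of $f_{K-1}$. Add the symmetry $(u,\theta)\mapsto-(u,\theta)$ to $\Gamma$. It acts trivially on $E^c$, so $\mathcal C_\eta$ lies in $u=\theta=0$. The proof of Theorem 2 now applies with $K-1$ in place of $K$, which proves (i). □
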